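# How Fast Can a Spherical Reasoner Halt? A Two-Thirds Law and an Exponential Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Spherical Fixed-Point Reasoners (SFPRM) loop a block on $T$ unit vectors in $\mathbb R^d$ until every token lies within an angle $\tau$ of its proposal. Their convergence guarantees require strong input injection or a start near a stable fixed point. We determine how much further any solver can go. We treat the block as a black box that is $L$-Lipschitz in the worst-token angle and keeps each output token within an angle $\psi<\pi$ of its input anchor. At injection fraction $\lambda$ the loop has gain $\kappa=L\sin((1-\lambda)\psi)/\sin\psi$. Fix $\lambda$ and $\psi$ with $(1-\lambda)\psi\ne\pi/2$, and let $\tau$ be small. If $|\kappa-1|\le c\tau^{2/3}$, the optimal dimension-free number of block evaluations is $\Theta(\tau^{-2/3})$, compared with $\Theta(\tau^{-1})$ for nonexpansive maps of a Euclidean ball. If $\kappa\ge1+C\tau^{2/3}$, every randomized solver needs $e^{\Omega(Td)}$ evaluations in the worst case. This holds even for blocks whose loop converges to a single stable fixed point from every admissible start. SFPRM's damped solver attains neither the optimal rate nor the optimal range, whatever its step sizes.

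## 1 Introduction

A fixed-point reasoner spends computation until its state stops moving. SFPRM (Zela et al., 2026) runs this loop on a product of spheres and comes with three guarantees. A fixed point exists if the block is continuous and avoids the input's antipode. Damping converges near a fixed point whose Jacobian eigenvalues have real parts below one. Sufficiently strong injection gives a global attractor.

The last guarantee is a contraction argument, and the authors' experiments show the price of that regime: on Sudoku, strong injection leads to a fixed point that no longer solves the puzzle. Two questions follow. *How far beyond contraction can a solver still halt quickly?* And *does a loop that converges from everywhere admit a fast solver?*

We answer both for Lipschitz blocks with bounded anchor angle, at small tolerance $\tau$. The relevant parameter is the gain $\kappa$ of the loop. For $\kappa<1$ the loop converges by Banach's theorem, so our subject is what happens near and above $\kappa=1$. Our contributions are:

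(i) **A two-thirds law.** Unless $(1-\lambda)\psi=\pi/2$, we find the dimension-free cost of halting, up to constant factors, for all $1/2\le\kappa\le1+c\tau^{2/3}$. At $\kappa=1$ it is $\Theta(\tau^{-2/3})$.

(ii) **A matching barrier.** For $\kappa\ge1+C\tau^{2/3}$ the worst-case cost is exponential in the state dimension $Td$. The hard blocks satisfy the conclusions of all three SFPRM guarantees.

(iii) **A limit of damping.** With any step sizes, geodesic damping can need $\Omega(1/\tau)$ steps at $\kappa=1$. It can fail to halt at all once $\kappa\ge1+C\tau$.

## 2 Related Work

**Fixed-point reasoners.** SFPRM moves the damped solver of Movahedi et al. (2026) to the sphere. We use its recurrent map, its halting test, and the reversed composition from its existence proof. Neither paper proves lower bounds for general solvers.

**Anchored iterations.** Halpern's (1967) iteration reaches residual $\tau$ in $O(1/\tau)$ steps for nonexpansive maps of bounded convex sets (Sabach and Shtern, 2017). Piątek (2011) studied its convergence in positive curvature. Park and Ryu (2022) gave exact Euclidean lower bounds for nonexpansive and contractive maps, and accelerated the iteration by restarts under a Hölder growth condition. Diakonikolas (2025) reached Lipschitz constant $1+O(\tau)$ in normed and nonpositively curved spaces, and Bravo et al. (2026) found the minimax-optimal Halpern scheme in normed spaces. Our solver combines the Sabach–Shtern recursion with a restart in the manner of Park and Ryu. The new ingredient is that geodesic injection supplies a growth condition by itself, even for slightly expansive loops.

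**Query lower bounds.** Hirsch et al. (1989) proved exponential lower bounds for Brouwer fixed points by hiding a long path. Babichenko (2016) extended them to randomized algorithms, and Rubinstein (2016) to constant Euclidean accuracy; see also Attias et al. (2025). Slowing the map down gives hardness at Lipschitz constant $1+O(\tau)$ (Diakonikolas, 2025; Anagnostides et al., 2026). We borrow both the hidden path and the slowdown. To our knowledge, these works do not show that their hard maps converge globally, and we design a new vector field to obtain that property. Our treatment of randomized solvers follows Woodworth and Srebro (2016) and Carmon et al. (2020).

| Setting | Cost at $\kappa=1$ | Dimension-free up to | Exponential from |
|---|---|---|---|
| Euclidean unit ball (known) | $\Theta(\tau^{-1})$ | $1+c\tau$ | $1+C\tau$ |
| SFPRM, $(1-\lambda)\psi\neq\pi/2$ (here) | $\Theta(\tau^{-2/3})$ | $1+c\tau^{2/3}$ | $1+C\tau^{2/3}$, even with a global attractor |

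## 3 Halting on the Hypersphere

### 3.1 Preliminaries

**Notation.** Let $d\ge3$ and $\mathcal S=(\mathbb S^{d-1})^T$, with the worst-token angle $\operatorname{dist}(y,z)=\max_t\angle(y_t,z_t)$. The map $\operatorname{Slerp}_\eta(y,z)$ moves each $y_t$ a fraction $\eta$ of the shortest arc toward $z_t$. Fix an input $x\in\mathcal S$ and $\lambda\in(0,1)$, and put $a=1-\lambda$. A state is *admissible* if $z_t\neq-x_t$ for all $t$. For a block $f:\mathcal S\to\mathcal S$, write

$$I(z)=\operatorname{Slerp}_\lambda(z,x),\qquad F=f\circ I,\qquad H=I\circ f .$$

Here $F$ is SFPRM's recurrent map. An admissible state *halts* if $\operatorname{dist}(z,F(z))\le\tau$. This is SFPRM's chordal test with threshold $1-\cos\tau$.

**Blocks.** Fix $\psi\in(0,\pi)$ and let $m(\theta)=\sin(a\theta)/\sin\theta$. The class $\mathcal F_\kappa$ consists of the blocks that are $L$-Lipschitz for $\operatorname{dist}$, with $L=\kappa/m(\psi)$, and satisfy

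$$\angle(f(y)_t,x_t)\le\psi\quad\text{for all }y\in\mathcal S\text{ and all }t.$$

This is a quantitative form of SFPRM's antipode assumption. For such a block, $H$ maps a product of closed caps continuously into itself. It therefore has a fixed point by Brouwer's theorem (Zela et al., Proposition 1).

**Solvers.** A solver knows $x,\lambda,\psi,\kappa,\tau$. It evaluates $f$ at adaptively chosen points, may use randomness and unlimited computation, and returns a state. This model includes damping, Anderson acceleration and Broyden's method. Let $\mathsf N(\kappa,\tau)$ be the least number of evaluations that suffices, for every $T$ and $d$, to return a halting state with probability at least $1/2$ on every $f\in\mathcal F_\kappa$.

Throughout, $\tau$ is below a threshold depending only on $(\lambda,\psi)$. Unless called absolute, the positive constants $c,C$ and those in $O,\Omega,\Theta$ depend only on $(\lambda,\psi)$, and may differ between statements.

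### 3.2 A re-anchored solver

**Curvature contracts at large scales.** The gain $\kappa$ can be approached only by nearby states.

**Lemma 1 (Cubic gain).** *Suppose $a\psi\ne\pi/2$. There is $c_0\in(0,1/20]$ such that, for all $\kappa\in[1/2,3/2]$, $f\in\mathcal F_\kappa$ and $y,y'\in\mathcal S$,*

$$\operatorname{dist}(H(y),H(y'))\le\kappa r-c_0r^3,\qquad r=\operatorname{dist}(y,y').$$

To attain the full gain, a curve must be mapped along the latitude at angle $a\psi$ from the anchor. That latitude is not geodesic unless $a\psi=\pi/2$, so the endpoints of the image are closer than its length suggests (Appendix A.1).

**The solver.** Let $\mu=\max\{1-\kappa,\tau^{2/3}\}$ and $\rho=c_2\sqrt\mu$, with $c_2$ fixed in Appendix A.2.

> **Algorithm 1.**
> 1. From any state, apply $H$ a total of $\lceil1/(c_0\rho^2)\rceil$ times. Call the result $y_0$.
> 2. For $0\le k<n:=\lceil\rho^{-2}\rceil$, set $y_{k+1}=\operatorname{Slerp}_{\beta_k}(H(y_k),y_0)$ with $\beta_k=8/(k+8)$.
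> 3. Apply $H$ to $y_n$ a further $\lceil\mu^{-1}\log(\mu^{3/2}/\tau)\rceil$ times to obtain $y$. Return $f(y)$.

### 3.3 Theoretical guarantees

Appendix A contains the full proofs.

**The exact order of the halting cost.**

**Theorem 1 (Two-thirds law).** *Suppose $a\psi\ne\pi/2$ and $1/2\le\kappa\le1+c\tau^{2/3}$. Then*

$$\mathsf N(\kappa,\tau)=\Theta\!\left(\frac1\mu\log\Big(2+\frac{\mu^{3/2}}{\tau}\Big)\right),\qquad\mu=\max\{1-\kappa,\tau^{2/3}\}.$$

*Algorithm 1 attains the upper bound. The lower bound holds already for $T=1$ and sufficiently large $d$. In particular, $\mathsf N=\Theta(\tau^{-2/3})$ when $|\kappa-1|\le c\tau^{2/3}$.*

The exponent comes from a balance. The cubic term brings the state within $\rho$ of a fixed point in $O(\rho^{-2})$ steps. Anchoring inside that ball costs $O(\rho/\tau)$ more, and the two costs agree at $\rho\approx\tau^{1/3}$. For the lower bound, a latitude patch of radius $\rho$ is flat up to a factor $1+O(\rho^2)$, so it can carry a hard Euclidean instance.

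**Global convergence does not make halting cheap.**

**Theorem 2 (Exponential barrier).** *Suppose $\kappa\ge1+C\tau^{2/3}$ and $Td$ exceeds an absolute constant. There is a finite family of blocks in $\mathcal F_\kappa$, each smooth near $x$, with the following properties.*

*(a) Each $F$ has a unique admissible fixed point $z^\star$. The iterates $z_{i+1}=F(z_i)$ converge to it geometrically from every admissible start, with constants that depend on the block but not on the start.*

*(b) Each $F$ is differentiable at $z^\star$, and all eigenvalues of its Jacobian there lie in $[0,1)$.*

*(c) Every randomized solver using at most $\exp(10^{-6}Td)$ evaluations fails to return a halting state, with probability greater than $1/2$, on some block of the family.*

Part (a) is the conclusion of Theorem 2 of Zela et al. Their Theorem 1 gives local convergence of damping when all Jacobian eigenvalues $\zeta$ have real part below one and $\eta<\min_\zeta 2(1-\operatorname{Re}\zeta)/|\zeta-1|^2$. By (b), it applies here to every $\eta\in(0,1]$. These conclusions therefore do not yield a subexponential halting time, even after a change of solver.

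The order $Td$ in the exponent is optimal for fixed $\kappa$ and $\tau$, since searching a fine net takes $e^{O(Td)}$ evaluations. The barrier also applies to nonexpansive blocks: for $L=1$, we have $\kappa>1$ as soon as $\psi>\pi/(2-\lambda)$, which is about $94.7^\circ$ at $\lambda=0.1$.

**Damping cannot replace re-anchoring.** SFPRM starts from a random state and iterates $z_{i+1}=\operatorname{Slerp}_{\eta_i}(z_i,F(z_i))$ with $\eta_0=1$.

**Proposition 1 (Lower bound for damping).** *Let $T=1$, $d=4$ and $1\le\kappa\le3/2$. There is $f\in\mathcal F_\kappa$ such that, with probability $1-O(\tau)$ over a uniform $z_0$, the following holds for every choice of $\eta_1,\eta_2,\ldots\in(0,1]$. No iterate $z_i$ with $i\le c/\tau$ halts. If $\kappa\ge1+C\tau$, no iterate ever halts.*

Thus, for $a\psi\neq\pi/2$ and $C\tau\le\kappa-1\le c\tau^{2/3}$, no patience rule makes damping halt on the whole class, while Algorithm 1 halts in $O(\tau^{-2/3})$ evaluations.

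## 4 Conclusion

For Lipschitz blocks with bounded anchor angle and $(1-\lambda)\psi\neq\pi/2$, dimension-free halting extends beyond contraction by a margin of order $\tau^{2/3}$, and no further. The margin is wider than in a Euclidean ball, and damping alone cannot exploit it. Beyond it, a fast halting guarantee needs more information about the block than uniqueness, stability and global attraction.

## References

- Anagnostides, Chauhan, Panageas, Sandholm, Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Attias, Dagan, Daskalakis, Yao, Zampetakis (2025). arXiv:2501.10884.
- Babichenko (2016). Query complexity of approximate Nash equilibria. *J. ACM*.
- Bravo, Cominetti, Lee (2026). Minimax-optimal Halpern iterations for Lipschitz maps. arXiv:2601.15996.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
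- Diakonikolas (2025). Pushing the complexity boundaries of fixed-point equations. arXiv:2506.17698.
- Halpern (1967). Fixed points of nonexpanding maps. *Bull. AMS*.
- Hirsch, Papadimitriou, Vavasis (1989). Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*.
- Movahedi et al. (2026). Fixed-point reasoners. arXiv:2606.18206.
- Park, Ryu (2022). Exact optimal accelerated complexity for fixed-point iterations. *ICML*.
- Piątek (2011). Halpern iteration in CAT(κ) spaces. *Acta Math. Sinica*.
- Rubinstein (2016). Settling the complexity of computing approximate two-player Nash equilibria. *FOCS*.
- Sabach, Shtern (2017). A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.*
- Woodworth, Srebro (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.
- Zela, Maranjyan, Puigdemont, Berghaus, Boreiko, Cevher (2026). Spherical fixed-point reasoners. arXiv:2610.25646.

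## A Proofs

### A.1 Geometry of injection

Consider one token at angle $\theta<\pi$ from its anchor. The differential of $I$ scales the radial direction by $a$ and the transverse directions by $m(\theta)$. Since $u\cot u$ is strictly decreasing on $(0,\pi)$, we have $(\log m)'=a\cot a\theta-\cot\theta>0$. Also $m(0)=a$. So the differential has norm $m(\theta)$, which increases with $\theta$.

The quotient $(m(\psi)-m(\theta))/(\psi-\theta)$ extends to a positive continuous function on $[0,\psi]$, and $0\le\cos a\theta-\cos a\psi\le\psi-\theta$ there. Hence, for some $c_1>0$,

$$m(\theta)/m(\psi)\le1-c_1(\cos a\theta-\cos a\psi),\qquad0\le\theta\le\psi.\tag{1}$$

*Proof of Lemma 1.* Assume $r>0$ and put $\ell=\kappa r/3\le\pi/2$. Join $y$ to $y'$ by token-wise constant-speed shortest arcs, parametrized on $[0,3\ell]$. This path has speed $1/\kappa$ for $\operatorname{dist}$. Let $\sigma(s)$ be token $t$ of its image under $H$, and put

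$$g(s)=\langle\sigma(s),x_t\rangle-\cos a\psi\ge0,\qquad e=3\ell-\angle(\sigma(0),\sigma(3\ell)).$$

By (1), $\sigma$ has speed at most $1-c_1g$ almost everywhere. Thus $e\ge c_1\int_0^{3\ell}g$.

For $s\in[0,\ell]$, let $A,B,A'$ be the values of $\sigma$ at $s$, $s+\ell$, $s+2\ell$. Then $\angle(A,B)\le\ell$, $\angle(B,A')\le\ell$, and $2\ell-e\le\angle(A,A')\le2\ell$. Since $\cos\ell\ge0$,

$$\|A+A'-2\cos\ell\,B\|_2^2\le2+2\langle A,A'\rangle-4\cos^2\ell=2\big(\cos\angle(A,A')-\cos2\ell\big)\le4\ell e.$$

Taking the inner product of this vector with $x_t$ gives

$$(1-\cos\ell)\,|\cos a\psi|\le\sqrt{\ell e}+g(s)+g(s+\ell)+g(s+2\ell).$$

Integrate over $s\in[0,\ell]$ and use $1-\cos\ell\ge\ell^2/3$:

$$|\cos a\psi|\,\ell^3/3\le\ell^{3/2}\sqrt e+e/c_1.$$

One of the two terms on the right is at least half the left side, so

$$e\ge\min\{\cos^2(a\psi)/36,\;c_1|\cos a\psi|/6\}\,\ell^3.$$

As $\ell\ge r/6$, the claim follows on taking the maximum over $t$. ∎

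### A.2 The upper bound in Theorem 1

Choose $c_2\le1/2$ with $32Lc_2^3\le1$ for all $L\le3/(2m(\psi))$, and take $c=c_0c_2^2/2$. Then $\rho\le1/2$ and $\kappa-1\le c_0\rho^2/2$. Let $y^\star$ be a fixed point of $H$, and let $\mathcal B$ be the closed ball of radius $\rho$ around it.

**Entering the ball.** The function $\kappa r-c_0r^3$ increases on $[0,\rho]$ and is at most $\rho$ there. By Lemma 1, $H(\mathcal B)\subseteq\mathcal B$. If a state is at distance $r\ge\rho$ from $y^\star$, its image is at distance $r'\le r(1-c_0r^2/2)$. So either $r'=0$ or $r'^{-2}\ge r^{-2}+c_0$. Step 1 therefore ends in $\mathcal B$.

**Re-anchoring.** The ball $\mathcal B$ is geodesically convex, so it contains every $y_k$. Let $\theta=2\rho\le1$. By Appendix A.1, the map $\operatorname{Slerp}_\beta(\cdot,y_0)$ has Lipschitz constant at most

$$\frac{\sin((1-\beta)\theta)}{\sin\theta}\le1-\beta\theta\cot\theta\le1-\beta/2$$

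on the convex ball of radius $\theta$ around $y_0$. The first inequality is concavity of the sine.

Since $n+8\le4\rho^{-2}$, every $k\le n$ satisfies $\kappa-1\le2/(n+8)\le\beta_k/4$. Hence $\kappa(1-\beta_k/2)\le1-\beta_k/4$. Define $y_{n+1}$ by the formula of step 2, and put $\delta_k=\operatorname{dist}(y_{k+1},y_k)$. Then $\delta_0=0$, and for $1\le k\le n$,

$$\delta_k\le(1-\beta_k/4)\,\delta_{k-1}+2\rho(\beta_{k-1}-\beta_k)=\frac{k+6}{k+8}\,\delta_{k-1}+\frac{16\rho}{(k+7)(k+8)}.$$

By induction, $\delta_k\le16\rho/(k+8)$. Therefore

$$\operatorname{dist}(y_n,H(y_n))\le\delta_n+2\rho\beta_n\le32\rho^3\le\mu^{3/2}/L.$$

**Finishing.** If $\mu=\tau^{2/3}$, this is at most $\tau/L$ and step 3 applies $H$ zero times. Otherwise $\kappa=1-\mu$. Each application of $H$ then multiplies the residual by at most $e^{-\mu}$, so step 3 brings it to at most $\tau/L$. Finally, $z=f(y)$ satisfies

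$$\operatorname{dist}(z,F(z))=\operatorname{dist}(f(y),f(H(y)))\le\tau.$$

The three steps use $O(\mu^{-1}\log(2+\mu^{3/2}/\tau))$ evaluations. ∎

### A.3 From flat maps to blocks

For each token choose a unit vector $\nu_t\perp x_t$, and identify $\{x_t,\nu_t\}^\perp$ with $\mathbb R^{d-2}$. Let $E=(\mathbb R^{d-2})^T$, with norm $\|w\|=\max_t\|w_t\|_2$. Let $P:\mathcal S\to E$ be the token-wise orthogonal projection. For $\|w\|<1$ and admissible $z$, define

$$Z(w)_t=\cos\psi\,x_t+\sin\psi\Big(\sqrt{1-\|w_t\|_2^2}\;\nu_t+w_t\Big),\qquad Q(z)=\frac{PI(z)}{\sin a\psi}.$$

Injection replaces $\psi$ by $a\psi$ in the first formula, so $Q\circ Z=\mathrm{Id}$.

**Lemma 2 (Embedding).** *Let $G:E\to E$ be $q$-Lipschitz, with $\|G(w)\|\le\rho\le1/2$ for all $w$ and $q\le\kappa\sqrt{1-\rho^2}$. Then the block*

$$f(y)=Z\big(G(Py/\sin a\psi)\big)$$

*belongs to $\mathcal F_\kappa$, and $F=Z\circ G\circ Q$. There is $C_1\ge1$, depending only on $(\lambda,\psi)$, such that $w=Q(z)$ satisfies $\|w-G(w)\|\le C_1\tau$ whenever $z$ halts.*

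*Proof.* Every output token has anchor angle $\psi$. The map $P$ is $1$-Lipschitz. On the ball of radius $\rho$, the differential of $Z$ has norm at most $\sin\psi/\sqrt{1-\rho^2}$. So $f$ has Lipschitz constant at most $q/(m(\psi)\sqrt{1-\rho^2})\le L$. The formula for $F$ is immediate.

Suppose $z$ halts and $\tau\le(\pi-\psi)/2$. The arcs from $z$ to $F(z)$ then stay within $(\pi+\psi)/2$ of their anchors. Since $G(w)=Q(F(z))$, we may take $C_1=\max\{1,\;m((\pi+\psi)/2)/\sin a\psi\}$. ∎

One evaluation of $G$ simulates one evaluation of $f$. A solver for $f$ thus becomes a solver for $G$ whose queries and output lie in the ball $\mathcal W=\{\|w\|\le1/\sin a\psi\}$.

**Lemma 3 (Hidden chain).** *Let $u_1,\dots,u_N$ be random vectors in an inner product space, determining a map $G$ on an event $\mathcal G$. Let $p$ be a fixed map from $\mathcal W$ to that space. Suppose that for all $k\le N$ and $w\in\mathcal W$:*

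1. *there is a function $G_k$ of $w,u_1,\dots,u_k$ such that, on $\mathcal G$, $G(w)=G_k(w)$ whenever $|\langle p(w),u_j\rangle|\le\delta$ for all $j\ge k$;*
2. *$\Pr(|\langle p(w),u_j\rangle|>\delta\mid u_1,\dots,u_{k-1})\le\vartheta$ for all $j\ge k$.*

*Then the output $\hat w$ of any solver making at most $N-1$ queries satisfies*

$$\Pr\big(\mathcal G\text{ and }|\langle p(\hat w),u_N\rangle|>\delta\big)\le N^2\vartheta.$$

*Proof.* Pad the run to queries $w_1,\dots,w_{N-1}$ and output $w_N$. Consider a simulated run in which $w_k$ is answered by $G_k$. In that run, $w_k$ depends only on the solver's randomness and on $u_1,\dots,u_{k-1}$. By a union bound, with probability at least $1-N^2\vartheta$ we have $|\langle p(w_k),u_j\rangle|\le\delta$ for all $k\le j\le N$. When this event and $\mathcal G$ both occur, every simulated answer is correct, so the true and simulated runs coincide. ∎

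### A.4 The lower bound in Theorem 1

Take $T=1$, and set

$$\nu=\max\{1-\kappa,(9C_1\tau)^{2/3}\}\le\tfrac12,\qquad\rho=\sqrt{\nu/2},\qquad q=(1-\nu)(1-\nu/2).$$

Then $q\le\kappa\sqrt{1-\rho^2}$, $\;1-q^2\ge\nu$, and $q\ge e^{-3\nu}$. Put

$$\Lambda=\log\frac{\nu^{3/2}}{3C_1\tau}>1,\qquad N=\Big\lceil\frac{\Lambda}{3\nu}\Big\rceil,\qquad b=\rho\sqrt{1-q^2},\qquad\delta=\frac{bq^{N-1}}{2N}.$$

Let $u_1,\dots,u_N$ be a uniformly random orthonormal frame in $\mathbb R^{d-2}$, and define

$$G(w)=bu_1+\sum_{j=1}^{N-1}\operatorname{clip}_{[0,\,bq^j]}\big(q\langle w,u_j\rangle-\delta\big)\,u_{j+1}.$$

This map is $q$-Lipschitz and bounded by $\rho$, so Lemma 2 applies.

**The last direction is needed.** Put $D_j=\max\{0,\,bq^{j-1}-\langle w,u_j\rangle\}$ and $e_j=|\langle w-G(w),u_j\rangle|$. Then $D_1\le e_1$ and $D_{j+1}\le qD_j+\delta+e_{j+1}$. By Cauchy–Schwarz,

$$D_N\le(N-1)\delta+\frac{\|w-G(w)\|}{\sqrt{1-q^2}}.$$

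If $|\langle w,u_N\rangle|\le\delta$, then $D_N\ge bq^{N-1}-\delta$. In that case

$$\|w-G(w)\|\ge\tfrac12\rho(1-q^2)q^{N-1}>\tfrac13\nu^{3/2}e^{-\Lambda}=C_1\tau,$$

so $w$ does not come from a halting state.

**The last direction is hidden.** Apply Lemma 3 with $p(w)=w$ and with $G_k$ given by the terms $j<k$ of the sum together with $bu_1$. Conditionally on $u_1,\dots,u_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-2-N$. For a uniform unit vector $u$ in dimension $n$ and a fixed unit vector $e$, the standard cap bound is $\Pr(|\langle u,e\rangle|>s)\le2e^{-ns^2/2}$. Thus $N^2\vartheta<1/2$ for large $d$.

It follows that $\mathsf N\ge N\ge\Lambda/(3\nu)$. Since $\nu=\Theta(\mu)$ and $\Lambda=\Theta(\log(2+\mu^{3/2}/\tau))$, the theorem is proved. ∎

### A.5 A globally stable field with a hidden equilibrium

Write points of $E$ as $\xi=(p,h)$. Here $h$ is the last coordinate of the first token, and $p$ collects the other $M=T(d-2)-1$ coordinates. We assume $M$ is large. On the $p$-space use the inner product $\langle p,p'\rangle=T^{-1}\sum_ip_ip'_i$, whose norm satisfies $|p|\le\|p\|$.

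Let $N=\lfloor e^{M/10^5}\rfloor$. Let $u_1,\dots,u_N$ have independent uniform entries $\pm\sqrt{T/M}$. Then $|u_j|=1$ and $\|u_j\|\le1.01$. For fixed $p\neq0$, Hoeffding's inequality gives

$$\Pr(|\langle p,u_j\rangle|>\delta)\le2\exp\big(-M\delta^2/(2|p|^2)\big).\tag{2}$$

Let $\mathcal G$ be the event that $|\langle u_i,u_j\rangle|\le0.01$ for all $i\ne j$. Its probability is at least $1-N^2e^{-M/20000}$, which tends to one. The rest of this subsection takes place on $\mathcal G$.

**The curve.** In $\mathbb R^N$, with standard basis $e_j$, consider the polygon with vertices

$$0,\ 4e_1,\ 4(e_1+e_2),\ 4e_2,\ 4(e_2+e_3),\ \dots,\ 4e_N.$$

It is a simple path along the edges of a cube of side $4$. Round each corner by a quarter circle of radius $1$. This gives a unit-speed curve $\Gamma_0:[0,\ell]\to\mathbb R^N$, whose first and last straight pieces have length $3$. We will use the following property.

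**(S)** At every point past the first straight piece, some coordinate $j$ is at least $3$, and both the point and its tangent are supported on $\{j-1,j,j+1\}$.

We claim that $\|\Gamma_0(s)-\Gamma_0(s')\|_2\ge\min\{|s-s'|/\sqrt2,\;2\}$. If $[s,s']$ meets at most one arc, all its tangents lie in one quadrant, which gives the first bound. Otherwise the two points lie within distance $1$ of two vertex-disjoint cube edges. Such edges are at distance at least $4$, which gives the second bound.

Let $\Gamma$ be the image of $\Gamma_0$ under the linear map $e_j\mapsto u_j$. By Gershgorin's theorem, this map changes the lengths of $6$-sparse vectors by a factor in $[0.97,1.03]$. In the norm $|\cdot|$, therefore, $\Gamma'$ is $1.03$-Lipschitz, $|\Gamma'|\ge0.97$, and

$$|\Gamma(s)-\Gamma(s')|\ge\min\{|s-s'|/2,\;1.9\}.\tag{3}$$

In the norm $\|\cdot\|$, both $\Gamma$ and $\Gamma'$ are $2$-Lipschitz. Also $\|\Gamma\|+\|\Gamma'\|\le1.01(8+\sqrt2)<10$.

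**Nearest points.** Let $r(p)$ be the $|\cdot|$-distance from $p$ to $\Gamma$. Suppose $r(p),r(p')\le0.1$ and $|p-p'|\le1$. Let $s,s'$ be nearest parameters, and put $\Delta=\Gamma(s')-\Gamma(s)$. Then $|\Delta|\le1.2$, so (3) gives $|s-s'|\le2|\Delta|$.

Optimality of $s$ gives $\langle p-\Gamma(s),\Gamma'(s)\rangle(s'-s)\le0$. By Taylor's formula,

$$\langle p-\Gamma(s),\Delta\rangle\le0.1\cdot0.52\,|s-s'|^2\le0.21|\Delta|^2.$$

Likewise $\langle\Gamma(s')-p',\Delta\rangle\le0.21|\Delta|^2$. Adding the two bounds gives $|\Delta|\le2|p-p'|$. So on $\{r\le0.1\}$ the nearest parameter $s=s(p)$ is unique, and it is $4$-Lipschitz on pairs at distance at most $1$.

**The field.** Let $\chi_{\alpha,\beta}$ equal $1$ up to $\alpha$, equal $0$ from $\beta$ on, and be linear in between. With $r=r(p)$ and $s=s(p)$, define $v=(\dot p,\dot h)$ by

$$
\begin{aligned}
b&=\chi_{0,1}(h)\min\{\ell-s,1\}-(1-\chi_{0,1}(h))\min\{s,1\},\\
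\dot p&=\chi_{2,3}(h)\,\chi_{0.04,0.1}(r)\,\big(\Gamma(s)-p+b\,\Gamma'(s)\big)-(1-\chi_{2,3}(h))\,p,\\
\dot h&=4-h-5\max\big\{\chi_{0.01,0.02}(|p|),\ \min\{\chi_{0.02,0.04}(r),\,2-h\}\big\}.
\end{aligned}
$$

The first term of $\dot p$ is zero for $r\ge0.1$. Informally, the bottom layer in $h$ runs forward along the curve, the middle layer runs backward, and the top layer returns to the origin. The only way down from the top is near the origin.

Put $\xi^\star=(4u_N,-1)$ and $U=\{h\le0,\ r\le0.02,\ s\ge\ell-1\}$. The set $U$ is a neighborhood of $\xi^\star$. We record three facts.

**(V1)** If $r\le0.1$, then $\langle\Gamma(s)-p,\,b\,\Gamma'(s)\rangle\ge0$. For $0<s<\ell$ the two vectors are orthogonal. At $s=0$, both $b$ and $\langle\Gamma-p,\Gamma'\rangle$ are nonnegative. At $s=\ell$, both are nonpositive.

**(V2)** If $h\ge1$, $r\le0.04$ and $s\le1$, then $\dot p=-p$, because $\Gamma(s)=su_1$ and $b=-s$. By (3), this covers every point with $h\ge1$ and $|p|\le0.02$.

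**(V3)** On $U$ we have $v(\xi)=\xi^\star-\xi$, because the last piece of $\Gamma$ is straight.

**Lemma 4 (The hard field).** *Let $\mathcal D=\{\|p\|\le10,\ -2\le h\le4\}$.*

*(a) The set $\mathcal D$ is forward invariant. On $\mathcal D$, the field $v$ is bounded by $K$ and $K$-Lipschitz for $\|\cdot\|$, where $K\geq1$ is absolute.*

*(b) $\|v\|\ge0.01$ on $\mathcal D\setminus U$.*

*(c) Every orbit in $\mathcal D$ converges to $\xi^\star$.*

*Proof.* (a) The velocity $\dot p$ is a nonnegative combination of vectors pointing from $p$ to points of norm below $10$. Also $-1-h\le\dot h\le4-h$. This gives invariance. The field is built from bounded Lipschitz factors, and the term involving $s$ vanishes at $r=0.1$. This gives $K$.

(b) If $h\ge1$ and $|p|\le0.02$, then $\dot p=-p$ by (V2). If moreover $|p|\le0.01$, then $\dot h\le-2$. So the bound holds in this case. The remaining cases are:

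- If $h\ge2$, then $|p|>0.02$. We have $\dot h\ge1$ when $h\le3$, and $\dot p=-p$ when $h\ge3$.
- If $h\le2$ and $r\ge0.04$, then $\dot h\ge2$.
- If $h\le2$ and $r\le0.04$, then (V1) gives $|\dot p|^2\ge r^2+b^2|\Gamma'|^2$, so we may assume $r\le0.02$. For $h\in[1,2]$, either $b=-1$, or (V2) gives $|\dot p|=|p|>0.02$. For $h\in[0,1]$, we have $\dot h\le-1$. For $h\le0$, we have $b=1$ outside $U$.

(c) Let $W\subseteq\mathcal D$ be the basin of $\xi^\star$. By (V3), it is relatively open. Hence an orbit whose $\omega$-limit set meets $W$ lies in $W$. While $h\le2$, (V1) shows that $r$ does not increase, and that it decays exponentially once $r\le0.04$.

*The bottom layer.* On $\Gamma\times\{-1\}$ the motion is $\dot s=\min\{\ell-s,1\}$, so this set lies in $W$. On the set $\{r\le0.02,\ h\le1\}$ we have $\dot h=-1-h$. This set is therefore forward invariant, and the $\omega$-limit sets of its points lie in $\Gamma\times\{-1\}$. So it too lies in $W$.

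*The entrance.* Suppose $|p|\le0.02$. As long as $h\ge1$, we have $\dot p=-p$, and once $|p|\le0.01$ we have $\dot h=-1-h$. The orbit thus reaches $h\le1$ with $r\le|p|\le0.02$. Hence $\{|p|\le0.02\}$ lies in $W$.

*All other orbits.* Suppose an orbit avoids $W$, so that $|p|>0.02$ always. If it ever has $h\ge2$, then $\dot h=4-h$ from then on. Eventually $h\ge3$ and $\dot p=-p$, a contradiction. So $h<2$ always.

If $r\ge0.04$ always, then again $\dot h=4-h$, which contradicts $h<2$. So $r\to0$. Since the orbit avoids $\{r\le0.02,\ h\le1\}$, eventually $h>1$. Its $\omega$-limit set is then a nonempty invariant subset of $\Gamma\times[1,2]$. There the motion is $\dot s=-\min\{s,1\}$, which leads into $\{|p|\le0.02\}$. The $\omega$-limit set therefore meets $W$, a contradiction. ∎

### A.6 Proof of Theorem 2

Put $\bar\kappa=\min\{\kappa,3/2\}$, $\;\rho^2=(\bar\kappa-1)/4\le1/8$, and $\varepsilon=\rho^2/K$. Let $\Phi$ be the time-$\varepsilon$ map of the flow of $v$. The set $\mathcal D$ is a product of convex sets over the tokens, so the token-wise projection $\Pi$ onto it is nonexpansive for $\|\cdot\|$. With $\xi_0=(0,7/2)$, define

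$$\xi(w)=\Pi\big(\xi_0+12w/\rho\big),\qquad G(w)=\frac\rho{12}\big(\Phi(\xi(w))-\xi_0\big).$$

Then $\|G\|\le\rho$. By Grönwall's inequality, $G$ has Lipschitz constant at most

$$e^{\rho^2}\le1+2\rho^2\le(1+4\rho^2)(1-\rho^2)\le\kappa\sqrt{1-\rho^2}.$$

Lemma 2 gives a block in $\mathcal F_\kappa$ for each outcome in $\mathcal G$. These blocks form the family. Orbits starting near $\xi_0$ stay in $\{|p|<0.01,\ h>3\}$ for time $\varepsilon$, and $v$ is affine there. So each block is smooth near $x$.

**Convergence and spectrum.** We have $F^i=Z\circ G^i\circ Q$ for $i\ge1$, and the iterates of $G$ sample the flow. By Lemma 4(c) and compactness, all orbits in $\mathcal D$ enter a small ball around $\xi^\star$ by a common time. There they contract at rate $e^{-\varepsilon}$ per step, by (V3). This proves (a).

At the fixed point, $DG=e^{-\varepsilon}\mathrm{Id}$ and $DQ\,DZ=\mathrm{Id}$. The Jacobian of $F$ is therefore $e^{-\varepsilon}$ times a projection. This proves (b).

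**Halting reveals the end of the curve.** For $\xi\in\mathcal D$, Grönwall's inequality gives

$$\|\Phi(\xi)-\xi-\varepsilon v(\xi)\|\le\varepsilon(e^{K\varepsilon}-1)\|v(\xi)\|\le\tfrac\varepsilon2\|v(\xi)\|.$$

Since $\Pi$ is nonexpansive and fixes $\Phi(\xi(w))$,

$$\|w-G(w)\|\ge\frac\rho{12}\|\xi(w)-\Phi(\xi(w))\|\ge\frac{\rho\varepsilon}{24}\|v(\xi(w))\|.$$

If $\xi(w)\notin U$, Lemma 4(b) shows that this is at least $\rho^3/(2400K)$. For $C$ large and $\tau$ small, that exceeds $C_1\tau$. So a halting state $z$ has $\xi(Q(z))\in U$.

Let $p(w)$ be the $p$-part of $\xi(w)$. If $\xi(w)\in U$, then $|p(w)-4u_N|\le1.02$, and hence $\langle p(w),u_N\rangle>1$.

**The end of the curve is hidden.** In time $\varepsilon$ the flow moves by at most $K\varepsilon\le1/8$. The field at a point depends only on the part of the curve within $0.1$ of it. So $G(w)$ depends only on the part of $\Gamma$ within $1/4$ of $p(w)$.

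Take a point of that part past the first straight piece, with index $j$ as in (S). Then

$$\langle p(w),u_j\rangle\ge3-0.08-0.25>1.$$

Suppose $|\langle p(w),u_j\rangle|\le1$ for all $j\ge k$. Every such index is then below $k$, so the relevant points and tangents involve only $u_1,\dots,u_k$. Any two outcomes in $\mathcal G$ that share $u_1,\dots,u_k$ and satisfy this condition thus give the same $G(w)$. Let $G_k(w)$ be that common value, or $0$ if there is no such outcome.

Since $|p(w)|\le10$, inequality (2) shows that Lemma 3 applies with $\delta=1$ and $\vartheta=2e^{-M/200}$. On a uniformly random member of the family, a solver with at most $N-1$ evaluations therefore succeeds with probability at most $N^2\vartheta/\Pr(\mathcal G)<1/2$. For large $Td$ we have $M\ge Td/4$, so $N-1\ge\exp(10^{-6}Td)$. This proves (c). ∎

### A.7 Proof of Proposition 1

Here $E=\mathbb R^2$. Let $\rho^2=A\tau$, with a constant $A$ chosen below, and let $q=\kappa\sqrt{1-\rho^2}$. Let $R$ be the rotation by angle $\rho$. Let $G(w)$ be the projection of $qRw$ onto the disk of radius $\rho$, and take $f$ from Lemma 2.

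**The first step.** The quantity $\|Pz_0\|^2$ is uniform on $[0,1]$. So with probability $1-O(\tau)$ we have $\|Pz_0\|\ge2\rho/a$. In that case $z_0$ does not halt, because $\|PF(z_0)\|\le\rho$. Also $\|Q(z_0)\|\ge2\rho$, so $z_1=Z(w_1)$ with $\|w_1\|=\rho$.

**Later steps.** Each step has the form $z_{i+1}=\alpha z_i+\beta F(z_i)$ with $\alpha,\beta\ge0$. Since $z_{i+1}$ is a unit vector, $\alpha+\beta\ge1$. Thus every $z_i$ with $i\ge1$ is a normalized convex combination of points $Z(w)$ with $\|w\|\le\rho$.

These points have inner product at least $1-\rho^2$ with $Z(0)$, so the combination has norm in $[1-\rho^2,1]$. It follows that the anchor angle of $z_i$ is $\theta_i=\psi+O(\rho^2)$. It also follows that $w_i:=Pz_i/\sin\psi$ satisfies $\|w_i\|\le\rho/(1-\rho^2)$.

Since $Q(z_i)=(m(\theta_i)/m(\psi))\,w_i$, we obtain

$$\frac{PF(z_i)}{\sin\psi}=g_iRw_i,\qquad g_i=\min\Big\{q\,\frac{m(\theta_i)}{m(\psi)},\ \frac{\rho}{\|w_i\|}\Big\}.$$

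Taking the component of $w_{i+1}=\alpha w_i+\beta g_iRw_i$ along $w_i$, and the component of the residual orthogonal to $Rw_i$, gives

$$\|w_{i+1}\|\ge\min\{1,g_i\cos\rho\}\,\|w_i\|,\qquad\operatorname{dist}(z_i,F(z_i))\ge\sin\psi\,\sin\rho\,\|w_i\|.$$

For $A$ large enough, the second inequality prevents halting whenever $\|w_i\|\ge\rho/2$. Since $\kappa\ge1$, we have $g_i\cos\rho\ge1-O(\rho^2)$. So $\|w_i\|\ge\rho/2$ for $\Omega(\rho^{-2})=\Omega(1/\tau)$ steps.

If $\kappa\ge1+C\tau$ with $C$ large, then $q\,(m(\theta_i)/m(\psi))\cos\rho\ge1$. Hence $\|w_{i+1}\|\ge\min\{\|w_i\|,\rho\cos\rho\}$. By induction $\|w_i\|\ge\rho\cos\rho\ge\rho/2$ for all $i\ge1$, and no iterate halts. ∎

## B Limitations

The results are worst-case statements about black-box blocks. We do not realize the hard blocks with nGPT weights, and we do not show that trained blocks satisfy our global Lipschitz and anchor-angle assumptions. Algorithm 1 needs those bounds as input.

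The estimates are asymptotic, and their constants are too weak to be informative at SFPRM's experimental tolerance of $8.1^\circ$. We locate the transition up to the constant multiplying $\tau^{2/3}$, but do not determine that constant. On the exceptional curve $(1-\lambda)\psi=\pi/2$, all our lower bounds remain valid, but we prove no matching upper bound.
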